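# The Possible Approximation Capabilities on $\mathbf R^n$ of Three-Layered Networks with Multivariate Sigmoidal Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions can be approximated uniformly on the whole of $\mathbf R^n$ by one hidden layer of multivariate sigmoidal units. By such a unit we mean any uniform limit of polynomials in $\tanh$ neurons. These units are bounded and continuous, and they include sigmoidal gates, softmax, normalization and Gaussian units. To each such function we attach a set of words in three letters, read off from its limits at infinity. A target can be approximated if and only if it is itself such a function and all its words occur among those of the units. As a result, only finitely many closures are possible in each dimension: 4 on the line, 9 in the plane and 28 in $\mathbf R^3$. We classify them for every $n$. We also find exactly when one hidden layer matches sigmoidal networks of arbitrary depth. For softmax units this happens if and only if there are at least $n+1$ classes.

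## 1 Introduction

In this paper, we describe how the choice of hidden units decides what a three-layered network can approximate on all of $\mathbf R^n$. On compact sets this choice hardly matters, since every continuous nonpolynomial activation gives all continuous functions [4], [5]. On the whole space we find a finite but rich classification.

Ito [2] and Chen, Chen and Liu [1] proved that sigmoidal networks approximate every continuous function on $\mathbf R^n$ that has a limit at infinity. In [1] this is also proved for nonzero activations in $C_0(\mathbf R)$. These results exhibit a subspace of the closure, but do not identify the closure.

The closest work is that of van Nuland [3], who treats continuous activations of one variable with finite limits at $\pm\infty$. When the limits agree, he identifies the closure at every depth. When they differ, he identifies it for two or more hidden layers, and shows that one hidden layer gives less if $n\ge2$. Here the units may have any number of inputs, and we identify the one-layer closure for every family of them. This amounts to finding all closed affine-invariant subspaces of the closure of deep sigmoidal networks. In $L^2(\mathbf R^n)$ there are no nontrivial subspaces of this kind [6]. Our answer is closer in spirit to the classification of Möbius-invariant spaces by Nagel and Rudin [7].

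A theme of [1] is that questions in $n$ dimensions reduce to one dimension. We obtain an exact counterpart. For units with at most $k$ inputs, a target in the deep closure is approximable if and only if its sections of dimension $k+1$ are.

Several tools are borrowed. The duality method is Cybenko's [4], and the use of uniform laws of large numbers to discretize networks appears in [12]. Limits along rays and radial compactifications of quotient spaces come from the $N$-body problem [8], [9]. Alternating sums along flags were used by Varchenko and Gelfand [10] to measure the degree of a polynomial in Heaviside functions.

We begin with the definitions. Functions are real, $\|\cdot\|$ is the supremum norm on the whole space, and distances are taken in this norm. Affine maps may have any rank.

**Definition 1.** A *neuron* on $\mathbf R^n$ is a function $\tanh(a\cdot x+\theta)$. Let $A_n$ be the uniform closure of the polynomials in neurons, with $A_0=\mathbf R$. A member of $A_k$ is called a *(multivariate sigmoidal) unit* with $k$ inputs. For a family $\Phi$ of units, $N_n(\Phi)$ denotes the uniform closure of the networks
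$$\sum_{i=1}^N c_i\,\varphi_i(B_ix),\qquad x\in\mathbf R^n,$$
where $\varphi_i\in\Phi$ and $B_i$ is an affine map into the domain of $\varphi_i$.

By [3], $A_n$ is the closure of the networks with any fixed number $l\geq2$ of hidden layers and a continuous sigmoidal activation. Clearly $N_n(\Phi)\subset A_n$. By the Weierstrass theorem, a continuous function of finitely many members of $A_n$ is in $A_n$.

**Example 1.** Every continuous function on $[-\infty,\infty]^k$ is a unit. This covers products of continuous sigmoidal functions. It also covers an output of the $m$-class softmax, which in terms of logit differences is $(1+\sum_{i=1}^{m-1}\exp(-y_i))^{-1}$.

**Example 2.** Write $\langle y\rangle=(1+|y|^2)^{1/2}$. The normalization $y_1/\langle y\rangle$ and all members of $C_0(\mathbf R^k)$ are units (Lemma 4).

For $f\in A_n$ and $u\in\mathbf R^n$, put
$$T_uf(x)=\lim_{s\to+\infty}f(x+su).$$
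This operation replaces a neuron by $\operatorname{sgn}(a\cdot u)$ if $a\cdot u\ne0$, and leaves it unchanged otherwise. Hence $T_u$ is a well-defined contractive algebra homomorphism of $A_n$.

If $p$ is a polynomial in neurons with weights $a_i$, then $T_up$ depends only on the signs of the numbers $a_i\cdot u$. Thus $u\mapsto T_uf$ is a uniform limit of simple Borel maps into $A_n$. For a finite signed measure $\rho$ we may therefore define
$$T_\rho f=\int T_uf\,d\rho(u)\in A_n .$$

**Definition 2.** A finite signed measure is *flat on $U$* if it is carried by the linear subspace $U$ and is absolutely continuous with respect to Lebesgue measure on $U$. An example is the standard Gaussian measure $\gamma_U$, with $\gamma_{\{0\}}$ the unit point mass. A *test* is a flat measure of total mass $0$ and total variation at most $1$ that is odd or even under $u\mapsto-u$. Its *parity* is the letter $\mathsf o$ or $\mathsf e$ accordingly. Parities multiply as usual: $\chi*\chi'$ is $\mathsf e$ if $\chi=\chi'$, and $\mathsf o$ otherwise.

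**Definition 3.** A *word* is a finite, possibly empty, string in $\mathsf o,\mathsf e$, which may be followed by one terminal letter $\mathsf t$. For $w=\chi_1\cdots\chi_r$ without $\mathsf t$, put
$$\|f\|_w=\sup\|T_{\rho_r}\cdots T_{\rho_1}f\|,\qquad 
\|f\|_{w\mathsf t}=\sup\ \inf_{c\in\mathbf R}\|T_{\rho_r}\cdots T_{\rho_1}f-c\|,$$
where $\rho_j$ runs over the tests of parity $\chi_j$. For the empty word $\varnothing$ this gives $\|f\|_\varnothing=\|f\|$. The *signature* of $f$ is
$$\Sigma(f)=\{w:\|f\|_w\ne0\}.$$
The signature of a family is the union of the signatures of its members.

**Definition 4.** We write $w'\le w$ if $w'$ is obtained from $w$ by zero or more of the following moves:

1. replace two adjacent letters $\chi,\chi'\in\{\mathsf o,\mathsf e\}$ by $\chi*\chi'$;
2. replace a final $\mathsf o$ or $\mathsf e$ by $\mathsf t$;
3. delete a final $\mathsf t$.

A *lower set* is a set of words closed under these moves. The *degree* of a word is its length with each $\mathsf e$ counted twice. No move raises the degree, so the words of degree at most $n$ form a finite lower set $\Omega_n$.

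## 2 Main Results

**Theorem 1.** *Let $\Phi$ be any family of units. A function $f:\mathbf R^n\to\mathbf R$ belongs to $N_n(\Phi)$ if and only if $f\in A_n$ and $\Sigma(f)\subset\Sigma(\Phi)$. Moreover, for every $f\in A_n$,*
$$\Delta\le\operatorname{dist}(f,N_n(\Phi))\le 3^n\,n!\,\Delta,\qquad \Delta=\sup_{w\notin\Sigma(\Phi)}\|f\|_w, \tag{1}$$
*where an empty supremum is $0$.*

**Proof of Theorem 1.**

Call a sequence $V=(V_n)_{n\ge0}$ of closed linear subspaces $V_n\subset A_n$ a *class* if $f\circ B\in V_n$ whenever $f\in V_k$ and $B:\mathbf R^n\to\mathbf R^k$ is affine. Then $N(\Phi)$ is the smallest class containing $\Phi$.

Put $z(x)=(x,1)/\langle x\rangle\in\mathbf S^n$. For $\chi\in\{\mathsf o,\mathsf e\}$, let $C^n_\chi$ consist of the functions $\psi\circ z$ with $\psi$ continuous and of parity $\chi$ on $\mathbf S^n$. Define the *derived class* $\partial_\chi V$ by
$$(\partial_\chi V)_k=\{g\in A_k:\ h\cdot(g\circ B)\in V_n\ \text{ for all } n,\ h\in C^n_\chi,\ B:\mathbf R^n\to\mathbf R^k\text{ affine}\}.$$
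It is immediate that this is a class.

We need five lemmas. Lemma 3 shows that tests carry $V$ into its derived classes, and Lemma 5 gives a converse. Together they allow an induction on the dimension.

**Lemma 1.** *Let $f\in A_k$.*

*(a) Each $\|\cdot\|_w$ is a seminorm, and $\|f\circ B\|_w\le\|f\|_w\le\|f\|$ for every affine $B$.*

*(b) If $\rho$ is flat on $U$, then $T_\rho f$ is invariant under translations by $U$.*

*(c) Let $\rho,\rho'$ be flat on $U,U'$. For $\epsilon>0$, let $\rho_\epsilon$ be the image of $\rho\otimes\rho'$ under $(u,u')\mapsto u+\epsilon u'$. Then $\rho_\epsilon$ is flat on $U+U'$, and $T_{\rho_\epsilon}f\to T_{\rho'}T_\rho f$ uniformly as $\epsilon\to0$.*

**Proof.** (a) If $B_0$ is the linear part of $B$, then $T_u(f\circ B)=(T_{B_0u}f)\circ B$. A linear image of a test is a test of the same parity, and tests act as linear contractions. This gives (a).

For (b) and (c) we may assume that $f$ is a polynomial in neurons with weights $a_i$. For almost every $u\in U$, the operator $T_u$ turns each neuron with $a_i\not\perp U$ into a constant. This gives (b).

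In (c), flatness holds because $\rho_\epsilon$ is the image of an absolutely continuous measure under a linear map onto $U+U'$. For fixed $u,u'$ we have $T_{u+\epsilon u'}f=T_{u'}T_uf$ for all small $\epsilon>0$. Dominated convergence finishes the proof. $\square$

Note that in (c) total masses multiply, parities multiply, and the variation of $\rho_\epsilon$ is at most the product of the variations.

**Lemma 2.** *Let $V$ be a class and $f\in V_k$. Let $\kappa$ be a finite signed Borel measure on the space of affine maps $\mathbf R^n\to\mathbf R^k$. Then $x\mapsto\int f(Bx)\,d\kappa(B)$ belongs to $V_n$.*

**Proof.** We may assume that $\kappa$ is a probability measure. Draw $B_1,B_2,\ldots$ independently from $\kappa$. It suffices to show, for each $f\in A_k$, that almost surely
$$\sup_x\Big|\frac1N\sum_{j=1}^Nf(B_jx)-\int f(Bx)\,d\kappa(B)\Big|\to0. \tag{2}$$

First let $f(y)=\prod_{i=1}^m\frac12(1+\tanh(a_i\cdot y+\theta_i))$. The function $\frac12(1+\tanh)$ is a continuous distribution function. So $f(Bx)$ is the average, over $\tau\in\mathbf R^m$ with a fixed probability law, of the indicator of
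$$\{B:\ a_i\cdot Bx+\theta_i>\tau_i,\ i=1,\ldots,m\}.$$
This set is an intersection of at most $m$ open half-spaces in the space of affine maps, or is empty. Hence (2) follows from Theorem B (see Appendix).

These products span a dense subspace of $A_k$. Since (2) passes to linear combinations and to uniform limits of sequences, the lemma follows. $\square$

**Lemma 3.** *If $V$ is a class, $f\in V_k$, and $\rho$ is a test of parity $\chi$, then $T_\rho f\in(\partial_\chi V)_k$.*

**Proof.** Let $\rho$ be flat on $U$. We may assume $U\ne\{0\}$. For a homogeneous harmonic polynomial $Y$ on $U$, put
$$g_Y=\int T_uf\ Y(u)\,d\gamma_U(u).$$
Since $T_uf$ depends only on $u/|u|$, we can write $T_\rho f$ as the integral of $T_uf$ against an $L^1$ density on the unit sphere of $U$. This density has mean zero and parity $\chi$. It is therefore an $L^1$ limit of sums of spherical harmonics whose degrees are positive and have parity $\chi$. So it suffices to prove $g_Y\in\partial_\chi V$ when $Y$ has such a degree $l\ge1$.

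Fix an affine map $B:\mathbf R^n\to\mathbf R^k$, a vector $\xi\in\mathbf S^n$, and an invertible linear map $D$ of $\mathbf R^{n+1}$. Write
$$\hat x=(x,1),\qquad \zeta=\zeta(x)=D\hat x/|D\hat x|.$$
Let $P:\mathbf R^{n+1}\to U$ be a random linear map whose entries in orthonormal bases are independent standard normal variables. By Lemma 2,
$$G_s(x)=\mathbb E\big[f(Bx+sPD\hat x)\,Y(P\xi)\big]$$
belongs to $V_n$. We claim that, uniformly in $x$,
$$G_s(x)\to\mathbb E\big[(T_{P\zeta}f)(Bx)\,Y(P\xi)\big]\qquad(s\to\infty). \tag{3}$$

Both sides of (3) are bounded by $\|f\|\,\mathbb E|Y(P\xi)|$, so it is enough to check (3) for polynomials in neurons. A neuron with $a\perp U$ takes the same value on both sides. For any other neuron, the argument on the left is
$$|D\hat x|\,\big(s\,a\cdot P\zeta+O(1)\big).$$
Here $|D\hat x|$ is bounded below, and $O(1)$ is uniform in $x$ because $|Bx|\le C|\hat x|$. The variable $a\cdot P\zeta$ is centered normal, with a positive variance independent of $x$. Outside an event of probability $O(s^{-1/2})$ its modulus exceeds $s^{-1/2}$. The neuron then differs from $\operatorname{sgn}(a\cdot P\zeta)$ by $o(1)$, uniformly in $x$. The Cauchy–Schwarz inequality handles the exceptional event, and (3) follows.

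Now $P\xi$ is the sum of $(\xi\cdot\zeta)P\zeta$ and a centered isotropic Gaussian vector independent of $P\zeta$. By the mean value property and homogeneity of $Y$,
$$\mathbb E[Y(P\xi)\mid P\zeta]=(\xi\cdot\zeta)^l\,Y(P\zeta).$$
Since $P\zeta$ has law $\gamma_U$, the limit in (3) equals $(\xi\cdot\zeta)^l\,g_Y(Bx)$. This function therefore belongs to $V_n$.

Choose $D$ to fix $\xi^\perp$ and to multiply $\xi$ by $\sqrt{1-c}$, where $0\le c<1$. With $\tau(x)=\xi\cdot z(x)$, we obtain
$$\tau^l(1-c\tau^2)^{-l/2}\,(g_Y\circ B)\in V_n .$$
This is a norm-convergent power series in $c$ with values in the closed subspace $V_n$. Its coefficients therefore lie in $V_n$. Because $l\ge1$, no binomial coefficient in the series vanishes, and so
$$(\xi\cdot z)^{l+2j}\,(g_Y\circ B)\in V_n\qquad(\xi\in\mathbf S^n,\ j\ge0).$$

The $m$-th powers of linear forms span the homogeneous polynomials of degree $m$. Since $|z|=1$, the displayed powers span all polynomials of parity $\chi$ on $\mathbf S^n$. These are dense among the continuous functions of that parity. Hence $g_Y\in\partial_\chi V$. $\square$

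**Lemma 4.** *(a) If $\psi$ is continuous on $\mathbf S^n$, then $\psi\circ z\in A_n$. In particular, $C_0(\mathbf R^n)\subset A_n$.*

*(b) A nonzero class contains the constants. A class with a nonconstant member contains $C_0(\mathbf R^n)$ for every $n$.*

**Proof.** (a) Apply Lemma 3 to the class $(A_n)$, with $f=\tanh$ and $d\rho=\operatorname{sgn}(u)\,d\gamma_{\mathbf R}$. Since $T_\rho f=1$, we get $C^n_{\mathsf o}\subset A_n$. So all coordinates of $z$ are in $A_n$, and the Weierstrass theorem applies.

(b) Constants are obtained from constant affine maps. A nonconstant member has a nonconstant restriction $h\in A_1$ to some line. For a suitable $b$, the difference $h(\cdot+b)-h$ is a nonzero element of $C_0(\mathbf R)$. Now apply Theorem A. $\square$

**Lemma 5.** *Let $V$ be a class with a nonconstant member, and let $f\in A_n$. Suppose that*
$$\operatorname{dist}(T_\rho f,(\partial_\chi V)_n)\le\delta$$
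*for both parities $\chi$ and all tests $\rho$ of parity $\chi$. Then $\operatorname{dist}(f,V_n)\le3n\delta$.*

**Proof.** Replacing $f$ by $p$ raises the admissible $\delta$ by at most $\|f-p\|$. So we may assume that $f=p$ is a polynomial in neurons with weights $a_1,\ldots,a_q$.

Let $\mathcal L$ consist of $\{0\}$, $\mathbf R^n$, and all intersections of the spaces $a_i^\perp$. For $W\in\mathcal L$, let $\pi_W$ be the orthogonal projection onto $W^\perp$, and put $p_W=T_{\gamma_W}p$. Then $p_{\{0\}}=p$, and $p_W$ is a polynomial in those neurons of $p$ for which $a_i\perp W$.

*(i) A compactification.* Map $\mathbf R^n$ into a product of intervals by means of all neurons, and let $X$ be the closure of the image. By the Stone–Weierstrass theorem, $A_n=C(X)$.

Let $H_W$ be the closed upper unit hemisphere of $W^\perp\oplus\mathbf R$. We identify $\mathbf R^n$ with $\mathbf R^n\times\{0\}$, so the equator of $H_W$ is the unit sphere of $W^\perp$. By Lemma 4(a), the map $z_W=z\circ\pi_W$ extends continuously to $z_W:X\to H_W$. We use three facts about points $x\in X$.

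* **(F1)** If $W\subset U$ and $z_W(x)\notin U$, then $z_U(x)$ is the normalized projection of $z_W(x)$ onto $U^\perp\oplus\mathbf R$.
* **(F2)** If $z_W(x)$ is off the equator, then $p_W(x)=h_W(z_W(x))$, where $h_W$ is a fixed bounded continuous function on the open hemisphere. We set $h_W=0$ on the equator.
* **(F3)** If $z_W(x)=v$ is on the equator, then $p_W(x)=(T_vp_W)(x)$.

The identities (F1) and (F2) hold on $\mathbf R^n$, and extend by continuity to the stated open subsets of $X$. For (F3), consider a neuron with $a\perp W$ and $a\cdot v\ne0$. Along any net in $\mathbf R^n$ converging to $x$, its argument tends to infinity with the sign of $a\cdot v$. Its value at $x$ is therefore $\operatorname{sgn}(a\cdot v)$, as required.

*(ii) A telescoping formula.* For a unit vector $v\in W^\perp$, let $[W,v]$ be the smallest member of $\mathcal L$ containing $W$ and $v$. Put
$$g^{\mathsf o}_{W,v}=\tfrac12(T_v-T_{-v})p_W,\qquad g^{\mathsf e}_{W,v}=\tfrac12(T_v+T_{-v})p_W-p_{[W,v]}.$$

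Attach a chain of subspaces to each $x\in X$ as follows. Start with $W_0=\{0\}$. As long as $v_j=z_{W_j}(x)$ lies on the equator, set $W_{j+1}=[W_j,v_j]$. Dimensions increase strictly, so the chain stops at some $W_m$ with $m\le n$. By (F3) and (F2),
$$p(x)=\sum_{j=0}^{m-1}\big(g^{\mathsf o}_{W_j,v_j}+g^{\mathsf e}_{W_j,v_j}\big)(x)+h_{W_m}(z_{W_m}(x)). \tag{4}$$
Let $X_W$ be the set of points whose chain contains $W$. It is Borel, by induction on $\dim W$.

*(iii) Replacing the terms.* Fix $W$ and $v$, and put $W'=[W,v]$. The space $W'$ and the functions $g^\chi_{W,v}$ depend only on the signs of $a_i\cdot v$ for those $i$ with $a_i\perp W$. The vectors of $W^\perp$ having these signs form a nonempty relatively open cone $K$ in $W'\cap W^\perp$.

Choose a probability measure $\nu$ that is carried by $K$ and flat on $W'\cap W^\perp$. Let $\nu_\epsilon$ be the image of $\gamma_W\otimes\nu$ as in Lemma 1(c), and let $\check\nu_\epsilon$ be its reflection. Both are flat on $W'$, and
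$$T_{\nu_\epsilon}p\to T_vp_W,\qquad T_{\check\nu_\epsilon}p\to T_{-v}p_W.$$
The measure $\frac12(\nu_\epsilon-\check\nu_\epsilon)$ is an odd test. The measure $\frac12(\nu_\epsilon+\check\nu_\epsilon)-\gamma_{W'}$ is twice an even test. Given $\eta>0$, the hypothesis thus provides $\tilde g^\chi_{W,v}\in(\partial_\chi V)_n$ with
$$\|g^{\mathsf o}_{W,v}-\tilde g^{\mathsf o}_{W,v}\|\le\delta+\eta,\qquad \|g^{\mathsf e}_{W,v}-\tilde g^{\mathsf e}_{W,v}\|\le2\delta+\eta .$$

We make one choice for each of the finitely many cones $K$. Composing with $\pi_W$, we may assume that $\tilde g^\chi_{W,v}$ is invariant under translations by $W$. Taking the odd or even part in $v$, we may assume that it has parity $\chi$ in $v$. Neither operation increases the errors.

Let $G$ be the right side of (4) with $\tilde g$ in place of $g$. Since $m\le n$,
$$|p-G|\le n(3\delta+2\eta)\quad\text{on }X. \tag{5}$$

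Call a pair $(\psi,g)$ *admissible for $U\in\mathcal L$* if $\psi$ is a bounded Borel function on $H_U$ and one of the following holds:

* $\psi$ has parity $\chi$ on the equator, and $g\in(\partial_\chi V)_n$ is invariant under translations by $U$;
* $\psi$ vanishes on the equator, and $g=1$.

Pairing each cone $K$ with $-K$, we see that $G$ is a finite sum of terms $1_{X_U}\,\psi(z_U)\,g$ with $(\psi,g)$ admissible for $U$.

*(iv) Duality.* Let $\mu$ be a signed Radon measure on $X$ annihilating $V_n$. We show that it annihilates each such term.

First omit the factor $1_{X_U}$. If $\psi$ is continuous, then $\psi(z_U)g\in V_n$. To see this, apply the definition of $\partial_\chi V$, or Lemma 4(b), on the space $U^\perp$, and compose with $\pi_U$. It follows that the image of the measure $g\mu$ under $z_U$ is carried by the equator. In the first case of admissibility, its part of parity $\chi$ also vanishes. Hence
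$$\int\psi(z_U)\,g\,d\mu=0 \tag{6}$$
for every admissible pair, whether or not $\psi$ is continuous.

For $W\in\mathcal L$ with $W\subset U$, define $\psi_W$ on $H_W$ as follows. It is $0$ at points of $U$. At any other point it is the value of $\psi$ at the normalized projection onto $U^\perp\oplus\mathbf R$. Then $\psi_U=\psi$, and $(\psi_W,g)$ is admissible for $W$. We have
$$\psi(z_U)=\sum_{W\in\mathcal L,\ W\subset U}1_{X_W}\,\psi_W(z_W). \tag{7}$$
Indeed, let $W_j$ be the last member of the chain of $x$ contained in $U$. For $i<j$ we have $v_i\in U$, so the term for $W_i$ is zero. Also $z_{W_j}(x)\notin U$, since otherwise the chain would continue inside $U$. By (F1), the term for $W_j$ equals $\psi(z_U(x))$.

Multiply (7) by $g$ and integrate. By (6) and induction on $\dim U$, we get $\int1_{X_U}\psi(z_U)g\,d\mu=0$. Thus $\int G\,d\mu=0$, and (5) gives
$$\Big|\int p\,d\mu\Big|\le n(3\delta+2\eta)\,|\mu|(X).$$
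Let $\eta\to0$ and apply the Hahn–Banach theorem. $\square$

We can now prove (1). By Lemma 1(a), if $w\notin\Sigma(\Phi)$, the seminorm $\|\cdot\|_w$ vanishes on $N(\Phi)$. This gives the lower bound, and shows that $\Sigma(N(\Phi))=\Sigma(\Phi)$.

For the upper bound we prove, by induction on $n$, that every class $V$ and every $f\in A_n$ satisfy
$$\operatorname{dist}(f,V_n)\le3^nn!\,\Delta,\qquad \Delta=\sup_{w\notin\Sigma(V)}\|f\|_w .$$
If $V$ is zero, the distance is $\|f\|_\varnothing\le\Delta$. If $V$ consists of the constants, it is $\|f\|_{\mathsf t}\le\Delta$. So assume that $V$ has a nonconstant member. For $n=0$ the distance is then zero.

Let $n\ge1$, and let $\rho\neq0$ be a test of parity $\chi$. By Lemma 1(b), $T_\rho f=g\circ\pi$, where $\pi:\mathbf R^n\to\mathbf R^{n-1}$ is linear and $g\in A_{n-1}$ is a restriction of $T_\rho f$ to a hyperplane. Hence
$$\|g\|_w\le\|T_\rho f\|_w\le\|f\|_{\chi w}.$$
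By Lemma 3, $\chi w\in\Sigma(V)$ implies $w\in\Sigma(\partial_\chi V)$. Therefore $\|g\|_w\le\Delta$ for all $w\notin\Sigma(\partial_\chi V)$. The induction hypothesis for the class $\partial_\chi V$ yields
$$\operatorname{dist}(T_\rho f,(\partial_\chi V)_n)\le3^{n-1}(n-1)!\,\Delta .$$
Lemma 5 completes the induction. The first assertion of Theorem 1 follows from (1) and the inclusion $N_n(\Phi)\subset A_n$. $\square$

It remains to find which signatures occur. For each word $w$, define a *model unit* $f_w$ with $\deg w$ inputs by $f_\varnothing=1$, $f_{\mathsf t}(x)=1/\langle x\rangle$, and
$$f_{\mathsf ow}(x)=\frac{x_1}{\langle x\rangle}\,f_w(x_2,x_3,\ldots),\qquad 
f_{\mathsf ew}(x)=\frac{x_1x_2}{\langle x\rangle^2}\,f_w(x_3,x_4,\ldots).$$

**Theorem 2.** *(a) The signatures of families of units are exactly the lower sets of words. We have $\Sigma(f_w)=\{w':w'\le w\}$, and $\Sigma(f)\subset\Omega_n$ for every $f\in A_n$.*

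*(b) The spaces $N_n(\Phi)$ are exactly the closed linear subspaces of $A_n$ that are invariant under composition with all affine maps of $\mathbf R^n$ into itself. The correspondence*
$$N_n(\Phi)\longleftrightarrow\Sigma(\Phi)\cap\Omega_n$$
*is an order isomorphism between these spaces and the lower sets contained in $\Omega_n$.*

**Proof of Theorem 2.**

(a) A signature is closed under move 1 by Lemma 1(c). It is closed under move 2 because tests annihilate constants. It is closed under move 3 because a nonconstant function is nonzero.

We prove $\Sigma(f)\subset\Omega_n$ by induction on $n$. The words $\varnothing$ and $\mathsf t$ cause no difficulty. Suppose $\chi w\in\Sigma(f)$. Then $w\in\Sigma(T_\rho f)$ for a test $\rho$ of parity $\chi$, flat on some $U\ne\{0\}$. An even test on a line gives mass zero to each half-line, so it acts as zero. Hence $\dim U\ge\deg\chi$. By Lemma 1(a), (b) and induction, $\deg w\le n-\dim U$. Thus $\deg(\chi w)\le n$.

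Next we compute $\Sigma(f_w)$ by induction on the length of $w$. The cases $\varnothing$ and $\mathsf t$ are clear. Write $f_{\chi w}=h\,g$, where $h$ is the first factor in its definition. The functions $g$ and $f_w$ are each obtained from the other by an affine substitution, so $\Sigma(g)=\Sigma(f_w)$. For $u\ne0$, the function $T_uh$ is a constant $h_\infty(u)$, equal to $u_1/|u|$ or $u_1u_2/|u|^2$. Therefore every test satisfies
$$T_\rho(hg)=T_{h_\infty\rho}\,g. \tag{8}$$

Let $U$ be spanned by the first $\deg\chi$ coordinate vectors. Then $\rho=h_\infty\gamma_U$ is a test of parity $\chi$. Since $g$ is invariant under translations by $U$, (8) is a positive multiple of $g$. Thus $\chi w\in\Sigma(f_{\chi w})$, and so is every smaller word.

Conversely, let $\rho$ be a test of parity $\chi'$, flat on any $U\neq\{0\}$, and let $w'\in\Sigma(T_\rho(hg))$. Write
$$h_\infty\rho=\rho_1+c\,\gamma_U,\qquad c=\int h_\infty\,d\rho .$$
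Here $c=0$ unless $\chi'=\chi$, and $\rho_1$ is a multiple of a test of parity $\chi*\chi'$. Also $\Sigma(T_{\gamma_U}g)\subset\Sigma(g)$. This is clear for the words $\varnothing$ and $\mathsf t$, and follows from Lemma 1(c) for all others. By (8), one of two cases occurs:

* $(\chi*\chi')w'\le w$. Then $\chi'w'\le\chi\,(\chi*\chi')\,w'\le\chi w$.
* $\chi'=\chi$ and $w'\le w$. Then again $\chi'w'\le\chi w$.

Since also $\varnothing,\mathsf t\le\chi w$, the formula for $\Sigma(f_{\chi w})$ follows. Any lower set $I$ is now the signature of $\{f_w:w\in I\}$.

(b) Each $N_n(\Phi)$ is closed and invariant. Conversely, a closed invariant subspace $E\subset A_n$ equals $N_n(E)$. By Theorem 1 and part (a),
$$N_n(\Phi)=\{f\in A_n:\Sigma(f)\subset\Sigma(\Phi)\cap\Omega_n\}.$$
For $w\in\Omega_n$, regard $f_w$ as a function on $\mathbf R^n$. It belongs to this space exactly when $w\in\Sigma(\Phi)$. So the space and the lower set determine each other monotonically, and by (a) every lower set occurs. $\square$

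**Remark.** In $\Omega_3$, the single moves are
$$\begin{gathered}
\mathsf{ooo}\to\mathsf{oe},\mathsf{eo},\mathsf{oot};\qquad \mathsf{oot}\to\mathsf{oo},\mathsf{et};\qquad \mathsf{oe}\to\mathsf{ot},\mathsf o;\qquad \mathsf{eo}\to\mathsf{et},\mathsf o;\\
\mathsf{oo}\to\mathsf{ot},\mathsf e;\qquad \mathsf{et}\to\mathsf e;\qquad \mathsf{ot}\to\mathsf o;\qquad \mathsf o,\mathsf e\to\mathsf t\to\varnothing .
\end{gathered}$$
Counting lower sets gives $4$, $9$ and $28$ spaces for $n=1,2,3$, including the zero space. On the line, the two spaces larger than the constants are those reached in Theorems 1 and 4 of [1]. For an ordinary continuous sigmoidal function $\sigma$ the signature is $\{\varnothing,\mathsf t,\mathsf o\}$, so in every dimension
$$N_n(\sigma)=\{f\in A_n:\|f\|_{\mathsf e}=\|f\|_{\mathsf{ot}}=0\}.$$

We turn to the question of when depth is unnecessary. One nonzero number decides it.

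**Corollary 1.** *For a family $\Phi$ of units and $n\ge1$, we have $N_n(\Phi)=A_n$ if and only if there are $\varphi\in\Phi$ and vectors $b,v_1,\ldots,v_n$ in its domain such that*
$$\lim_{s\to\infty}\ \sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\ \varphi\big(b+\epsilon_1s^nv_1+\epsilon_2s^{n-1}v_2+\cdots+\epsilon_nsv_n\big)\ne0. \tag{9}$$

**Proof.** Every word in $\Omega_n$ arises from $\mathsf o^n$ by shortening it, changing the last letter to $\mathsf t$ if needed, and merging pairs $\mathsf{oo}$ into $\mathsf e$. By Theorem 2, $N_n(\Phi)=A_n$ is therefore equivalent to $\mathsf o^n\in\Sigma(\Phi)$.

Put $O_v=T_v-T_{-v}$. Each $\frac12O_v$ is given by an odd test on a line. Each odd test satisfies $T_\rho=\frac12\int O_u\,d\rho(u)$. So $\mathsf o^n\in\Sigma(\varphi)$ if and only if some $O_{v_n}\cdots O_{v_1}\varphi(b)$ is nonzero. Finally, the value of $\varphi$ in (9) tends to $T_{\epsilon_nv_n}\cdots T_{\epsilon_1v_1}\varphi(b)$. This is clear for neurons, and extends to polynomials and their uniform limits. $\square$

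**Examples.** In the following table, the signature consists of the listed word and all words below it. The function $\sigma$ is continuous and sigmoidal, and $n\ge1$.

| Unit | Largest word | $N_n=A_n$ |
|---|---|---|
| nonzero member of $C_0(\mathbf R^k)$, $k\ge1$ | $\mathsf t$ | never |
| $y_1/\langle y\rangle$, any number of inputs | $\mathsf o$ | iff $n=1$ |
| $y_1^2/\langle y\rangle^2$, at least two inputs | $\mathsf e$ | never |
| $\tanh(y_1)\exp(-y_2^2)$ | $\mathsf{ot}$ | iff $n=1$ |
| $\sigma(y_1)\cdots\sigma(y_k)$ | $\mathsf o^k$ | iff $n\le k$ |
| softmax with $m\ge2$ classes | $\mathsf o^{m-1}$ | iff $n\le m-1$ |

In the first three rows, $T_u\varphi$ for $u\ne0$ is the constant $0$, $u_1/|u|$ and $u_1^2/|u|^2$ respectively. In the fourth row, even tests give zero, while an odd test on the first axis gives $\exp(-y_2^2)$. In the last two rows, applying $O_v$ along all coordinate vectors in turn gives $1$.

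Thus a normalization unit of any size has exactly the capability of a scalar sigmoid. A softmax with $k+1$ classes has exactly that of a product of $k$ sigmoids, and these capabilities increase strictly for $k=1,\ldots,n$.

**Remark.** The same hierarchy governs two other architectures.

First, take two sigmoidal hidden layers in which each second-layer neuron reads at most $k$ first-layer neurons. This is a family of units with $k$ inputs. By [4] it approximates $\sigma(y_1)\cdots\sigma(y_k)$, so its signature is $\Omega_k$. Hence fan-in $n$ is necessary and sufficient to reach $A_n$.

Second, take the unbounded maxout unit $M(y)=\max(y_1,\ldots,y_m)$, $m\ge2$, and a bounded target. Only bounded networks are at finite distance from the target. In a bounded network $\sum c_iM(L_ix+b_i)$ with $L_i$ linear, the positively homogeneous function $\sum c_iM(L_ix)$ is bounded, hence zero. So the bounded networks are exactly the networks in the functions
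$$d_b(y)=M(y+b)-M(y)=\max_i\big(b_i+\min_j(y_i-y_j)\big).$$
Clipping the differences $y_i-y_j$ at $\pm2\max_i|b_i|$ does not change $d_b$, so $d_b$ is a unit. It depends on $m-1$ linear forms. For $b=(0,\ldots,0,1)$, applying $O_v$ along the first $m-1$ coordinate vectors gives $\pm1$. The signature of this family is therefore $\Omega_{m-1}$. In particular, the threshold $m=n+1$, known for exact representation of piecewise linear functions [13], [14], is also the threshold for approximating all of $A_n$.

**Corollary 2.** *Suppose every unit in $\Phi$ has at most $k$ inputs, and let $f\in A_n$. Then $f\in N_n(\Phi)$ if and only if $f\circ B\in N_{k+1}(\Phi)$ for every affine $B:\mathbf R^{k+1}\to\mathbf R^n$. In general, $k+1$ cannot be replaced by $k$.*

**Proof.** Necessity is clear. Suppose $f\notin N_n(\Phi)$, and choose $w\in\Sigma(f)\setminus\Sigma(\Phi)$. Moves 2 and 3 can lower the degree of any nonempty word by exactly one, and $\Sigma(\Phi)\subset\Omega_k$. So we may assume $\deg w\le k+1$.

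By Theorems 1 and 2, the function $f_w$ on $\mathbf R^{k+1}$ lies in $N_{k+1}(\{f\})$ but not in $N_{k+1}(\Phi)$. Hence some $f\circ B$ is not in $N_{k+1}(\Phi)$.

For the last assertion, take a product of $k$ sigmoids as the unit. Then $N_k(\Phi)=A_k$, while $N_{k+1}(\Phi)\ne A_{k+1}$. $\square$

**Remark.** Even if the numbers of inputs in $\Phi$ are unbounded, sections of some finite dimension $d(\Phi)$ suffice for all $n$. Encode $\chi_1\cdots\chi_r$ by its running parities $\chi_1,\ \chi_1*\chi_2,\ \ldots$. Deleting an entry gives a smaller word, whether or not $\mathsf t$ is appended. By Theorem C, the words outside $\Sigma(\Phi)$ have only finitely many minimal elements. The proof above applies with $d(\Phi)$ an upper bound for their degrees.

With a second hidden layer the classification collapses. Here a network with $l+1$ hidden layers is a linear combination of functions $\varphi(g_1,\ldots,g_k)$, where $\varphi\in\Phi$ and the $g_i$ are networks with $l$ hidden layers.

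**Corollary 3.** *Let $\Phi$ be a family of units with a nonconstant member. For every $l\ge2$, the uniform closure on $\mathbf R^n$ of its networks with $l$ hidden layers is*

1. *$A_n$, if $\mathsf o\in\Sigma(\Phi)$;*
2. *$\{f\in A_n:T_uf=T_{-u}f\text{ for all }u\}$, if $\mathsf o\notin\Sigma(\Phi)$ and $\mathsf e\in\Sigma(\Phi)$;*
3. *$N_n(\{f_{\mathsf t}\})$, if $\mathsf o,\mathsf e\notin\Sigma(\Phi)$.*

**Proof.** Let $R$ be the closed algebra generated by $N_n(\Phi)$. All the networks lie in $R$ by the Weierstrass theorem. By Lemma 4(b), one further layer approximates every continuous function of finitely many bounded networks. Hence the closure is $R$ for each $l\ge2$.

In case 1, $N_n(\Phi)$ contains all neurons, so $R=A_n$.

In case 2, the displayed space is $\{f\in A_n:\mathsf o\notin\Sigma(f)\}$. It is a closed algebra containing $N_n(\Phi)$, so it contains $R$. Every word containing the letter $\mathsf o$ lies above the word $\mathsf o$. By Theorems 1 and 2, the space is therefore contained in the closed span of the functions $f_w\circ B$ with $w=\mathsf e^r$ or $\mathsf e^r\mathsf t$. Each of these is a product of functions with signature in $\{\varnothing,\mathsf t,\mathsf e\}$, and so lies in $R$.

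In case 3, $N_n(\Phi)=N_n(\{f_{\mathsf t}\})$ consists of the $f\in A_n$ annihilated by all tests. Equivalently, $u\mapsto T_uf$ is almost everywhere constant on each subspace. This property is preserved by products, so $R=N_n(\Phi)$. $\square$

Cases 1 and 3 are the two algebras found in [3]. For $n\ge2$, case 2 is a third one, which no unit with a single input produces.

## 3 Conclusion

The following table compares the results on uniform approximation.

| Paper | Units | Domain | Hidden layers | Result |
|---|---|---|---|---|
| [5] | scalar, continuous, nonpolynomial | compact | 1 | all continuous functions |
| [1] | scalar, bounded sigmoidal or nonzero in $C_0$ | $\mathbf R^n$ | 1 | closure contains $C(\bar{\mathbf R}^n)$ |
| [3] | scalar, continuous, equal finite limits | $\mathbf R^n$ | $\ge1$ | closure identified |
| [3] | scalar, continuous, distinct finite limits | $\mathbf R^n$ | $\ge2$ | closure identified |
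| This paper | any family in $\bigcup_kA_k$ | $\mathbf R^n$ | 1 | all closures classified, with the estimate (1) |
| This paper | any such family with a nonconstant member | $\mathbf R^n$ | $\ge2$ | at most three closures |

Our units are continuous, so the discontinuous sigmoids allowed in [1] are not covered by the classification. The proof is existential and gives no bound on the number of hidden units. We do not claim that the constant in (1) is optimal.

## Appendix

We state the quoted results in the form in which they are used.

**Theorem A** ([1, Theorem 4]; see also [3, Section 3]). *Let $g\in C_0(\mathbf R)$ be nonzero. Every member of $C_0(\mathbf R^n)$ is a uniform limit on $\mathbf R^n$ of finite sums $\sum c_i\,g(a_i\cdot x+\theta_i)$.*

**Theorem B** ([11]). *Let $\kappa$ be a Borel probability measure on $\mathbf R^d$, and let $\kappa_N$ be the empirical measure of $N$ independent samples from it. For fixed $m$, almost surely*
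$$\sup_Q|\kappa_N(Q)-\kappa(Q)|\to0,$$
*where $Q$ runs over all intersections of at most $m$ open half-spaces.*

This is the uniform law of large numbers for a family of finite Vapnik–Chervonenkis dimension.

**Theorem C** ([15]). *Every infinite set of finite strings over a finite alphabet contains two distinct strings, one of which is a subsequence of the other.*

Lemma 3 also uses the following facts from [16, Chapter IV]. Spherical harmonics span a dense subspace of $L^1$ of the sphere. Those of degree $l$ have the parity of $l$, and have mean zero when $l\ge1$. In dimension one the sphere is $\{\pm1\}$, and the same statements hold with the harmonics $1$ and $u$.
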